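\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\step}[1]{\smallskip\noindent\textit{\textbf{Step (#1)}}:}

\title{Comparison of Information Structures for Zero-Sum Games\\ in Large Samples and a Strategic Fisher Information}
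\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a single decision maker who draws many samples from a smooth and identifiable model, Le Cam's theory reduces Blackwell's comparison of experiments to an inequality between Fisher information matrices. For zero-sum games, the counterpart of Blackwell's theorem is known from the work of P\k{e}ski in finite spaces and of Hogeboom-Burr and Y\"uksel in standard Borel spaces. We obtain the counterpart of Le Cam's reduction. The state has a prior density on $\R^d$, and the players observe $n$ conditionally i.i.d.\ pairs of standard Borel measurements. Each player's own channel is assumed to be differentiable in quadratic mean and identifiable, with nonsingular Fisher information. The dependence between the two channels is arbitrary. We attach to such a model a family of $2d\times 2d$ matrices $F_x(\lambda)$, $\lambda\ge0$. One model is asymptotically better for the maximizer than another, uniformly over zero-sum games with compact action spaces and action-continuous costs bounded by one, if and only if its matrices are at least as large for every $\lambda$ and almost every state $x$. The ordinary Fisher informations appear at $\lambda=0$, and no interval of values of $\lambda$ can be omitted. There are two supporting results: (i) jointly Gaussian information structures, of any dimension, are ordered for all such games exactly when they are ordered for quadratic games with scalar actions, and (ii) a local Gaussian limit theorem which holds uniformly over games.
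\end{abstract}

\section{Introduction}

A decision maker who has to choose between two sources of data would like a ranking which does not depend on the problem to be solved afterwards. Blackwell's theorem \cite{Blackwell} provides one, in terms of the existence of a garbling. This condition is seldom easy to check, and much of its use in statistics comes from a second step, due to Le Cam \cite{LeCam64,LeCam86}. When a smooth and identifiable model is sampled many times, the comparison reduces, up to a vanishing error, to an inequality between two Fisher information matrices.

For zero-sum games, the first step has been taken. Following Gossner and Mertens \cite{GM}, P\k{e}ski \cite{Peski} characterized when one finite information structure gives the maximizer at least as high a value as another in every game. Hogeboom-Burr and Y\"uksel \cite{HY} carried the characterization to standard Borel spaces, and Gensbittel, P\k{e}ski, and Renault \cite{GPR} made it quantitative. In each case the answer is that a certain pair of garblings exists. To our knowledge, there has been no analogue of the second step, and no candidate for the role of Fisher information.

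There are two obstacles. First, as the closing example of \cite{HY} shows, the players' channels cannot be compared one at a time. Second, approximations which are valid for each game need not be valid uniformly over games: \cite[Theorem 2]{GPR} gives information structures which agree on arbitrarily many orders of beliefs and yet remain a fixed distance apart in value. The following example shows that the first obstacle does not go away with more data.

\begin{example}\label{ex:coin}
The bias $x$ of a coin is uniform on $(0,1)$. In each of $n$ independent rounds, with probability $1/2$ the two players see the same toss, and otherwise they see independent tosses. In one information structure they are not told which rounds were shared. In a second, both are told.

For either player acting alone, the two structures are equally informative. The joint law of $x$ and the two observed frequencies is also the same in both, and both players learn $x$ as $n\to\infty$. Nevertheless, there is an $\varepsilon>0$ such that, for all large $n$, some game with costs in $[-1,1]$ has a value higher by $\varepsilon$ under the first structure, and another has a value higher by $\varepsilon$ under the second. We verify this in Section \ref{sec:disc}. \hfill$\diamond$
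\end{example}

In this paper we characterize the large-sample ordering. Let $s^i$ be the score of Player $i$'s own measurement at the state $x\in\R^d$, and write $h_it=t\cdot s^i$. Let $C$ be the operator which takes the conditional expectation of a function of Player 2's measurement given Player 1's measurement. We call
\begin{equation}\label{eq:F}
F_x(\lambda)=\begin{bmatrix}
-h_1^*(\Id+\lambda^2CC^*)^{-1}h_1 & \lambda h_1^*(\Id+\lambda^2CC^*)^{-1}Ch_2\\[2pt]
\lambda h_2^*C^*(\Id+\lambda^2CC^*)^{-1}h_1 & h_2^*(\Id+\lambda^2C^*C)^{-1}h_2
\end{bmatrix},\qquad\lambda\ge0,
\end{equation}
the \emph{strategic Fisher information}. It is computed from a single sample and is additive over independent samples. Suppose that the prior has a density and that each player's channel is differentiable in quadratic mean and identifiable, with nonsingular Fisher information. Theorem \ref{thm:main} shows that the largest loss which the maximizer can suffer, over games with costs bounded by one, when $n$ samples from a source $Q$ are replaced by $n$ samples from a source $P$, converges as $n\to\infty$. The limit is zero if and only if $F^Q_x(\lambda)\le F^P_x(\lambda)$ for all $\lambda$ and almost all $x$.

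Nothing beyond measurability is assumed about the joint law of the two measurements. In particular, we do not use the absolute continuity condition of \cite[Assumption 2.1]{HY}, which excludes, for instance, a real-valued noisy measurement seen by both players.

\section{A review of prior results and contributions}

Throughout, $\|\cdot\|$ applied to a signed measure is the total variation norm, so that two probability measures are at distance at most $2$. Hilbert and Euclidean norms are written $|\cdot|$. Symmetric matrices are compared in the positive semidefinite order. We will often use the bound
\begin{equation}\label{eq:shift}
\|N(m,\sigma^2\Id)-N(m',\sigma^2\Id)\|\le|m-m'|/\sigma .
\end{equation}

\subsection{Large samples in single-agent problems}

Hansen and Torgersen \cite{HT} showed that linear normal experiments with known covariance are ordered in Blackwell's sense exactly when their information matrices are. Le Cam's theory \cite{LeCam86} transfers this to smooth models through Gaussian approximation. With two states, exact comparison in large samples is generically governed by R\'enyi divergences \cite{MPST}.

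We need only the following part of the classical theory. A family $(P_z)_{z\in\R^d}$ of probability measures is \emph{differentiable in quadratic mean} at $x$, with score $s\in L^2(P_x;\R^d)$, if
\[
\int\Big(\sqrt{dP_{x+t}}-\sqrt{dP_x}-\tfrac12\,t\cdot s\,\sqrt{dP_x}\Big)^2=o(|t|^2).
\]
Its Fisher information is $I=E_x[ss^\top]$. The first fact below follows from the Cauchy--Schwarz inequality, and the second is \cite[Theorem 7.2]{vdV}.
\begin{itemize}
\item[(S1)] $\|P_z-P_x\|\to0$ as $z\to x$. For bounded Borel $f$, the map $z\mapsto E_zf$ is differentiable at $x$ with gradient $E_x[fs]$. In particular, $E_xs=0$.
\item[(S2)] Fix $t$. Let $L_n$ be the density, with respect to $P_x^{\otimes n}$, of the absolutely continuous part of $P^{\otimes n}_{x+t/\sqrt n}$, and let $Z_n=n^{-1/2}\sum_js(y_j)$. Then $L_n-\exp(t\cdot Z_n-t\cdot It/2)\to0$ in $P_x^{\otimes n}$-probability.
\end{itemize}

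\subsection{Comparison in zero-sum games}

An \emph{information structure} is a probability measure on $\X\times\Y^1\times\Y^2$, where the three spaces are standard Borel. Player $i$ observes $y^i\in\Y^i$. Structures which are compared have the same state space $\X$ and the same prior $\zeta$ on it, but may have different measurement spaces.

A \emph{game} $G$ consists of compact metric action spaces and a Borel cost $c(x,u^1,u^2)$, with $|c|\le1$, which is continuous in the actions for every $x$. Player 1 minimizes and Player 2 maximizes. Under every information structure $\mu$, such a game has a saddle point in randomized policies (\cite{MS}, \cite[Theorem 3.2]{HY}). We denote its value by $V^*(G,\mu)$.

\begin{definition}
The \emph{deficiency} and the \emph{value-based distance} are
\[
\delta(\nu,\mu)=\sup_G\big[V^*(G,\nu)-V^*(G,\mu)\big],\qquad D(\nu,\mu)=\max\{\delta(\nu,\mu),\delta(\mu,\nu)\}.
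\]
We say that $\mu$ is \emph{better for the maximizer} than $\nu$, written $\nu\lesssim\mu$, if $\delta(\nu,\mu)=0$.
\end{definition}

The deficiency is nonnegative and satisfies the triangle inequality. Exchanging the players in both structures turns $\delta(\nu,\mu)$ into $\delta(\mu,\nu)$, as one sees by replacing $c$ with $-c$.

Let $\kappa^i\mu$ denote the structure obtained from $\mu$ by passing Player $i$'s measurement through a stochastic kernel $\kappa^i$.

\begin{theorem}\label{thm:dual}
For any two information structures with the same prior,
\begin{equation}\label{eq:dual}
\delta(\nu,\mu)=\min_{\kappa^1,\kappa^2}\|\kappa^1\nu-\kappa^2\mu\|
=\min_{\kappa^1,\kappa^2}\int\big\|\kappa^1\nu(\cdot|x)-\kappa^2\mu(\cdot|x)\big\|\,\zeta(dx),
\end{equation}
where $\kappa^1$ is a kernel from $\Y^1_\nu$ to $\Y^1_\mu$ and $\kappa^2$ is a kernel from $\Y^2_\mu$ to $\Y^2_\nu$.
\end{theorem}

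The case $\delta=0$ is the ordering theorem of \cite{Peski,HY}. For finite $\X$, the formula is \cite[Theorem 1]{GPR}. Since we need uncountable state spaces without absolute continuity, we repeat the argument of \cite{GPR} in this setting.

\begin{proof}
The second equality is disintegration. Given $G$, take a saddle-point policy of the minimizer under $\mu$ and one of the maximizer under $\nu$. Let $\bar c$ be the resulting expected cost, as a function on $\X\times\Y^1_\mu\times\Y^2_\nu$. Either policy can be applied to the output of a garbling. Hence $V^*(G,\nu)\le\int\bar c\,d(\kappa^1\nu)$ and $V^*(G,\mu)\ge\int\bar c\,d(\kappa^2\mu)$, so that $\delta(\nu,\mu)\le\|\kappa^1\nu-\kappa^2\mu\|$.

Conversely, give each space a compact metric topology which generates its Borel sets. A continuous $c$ on $\X\times\Y^1_\mu\times\Y^2_\nu$ with $|c|\le1$ defines a game. The maximizer can play the identity policy under $\nu$, and the minimizer can play it under $\mu$. Therefore
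\[
\delta(\nu,\mu)\ge\sup_c\inf_{\kappa^1,\kappa^2}\int c\,d(\kappa^1\nu-\kappa^2\mu).
\]
For a fixed input law, the kernels into a compact metric space, modulo null sets, form a compact convex set in the topology generated by bounded integrands which are measurable in the input and continuous in the output \cite{Balder}. Conditioning on the input of each kernel shows that the integral above is continuous and affine in $(\kappa^1,\kappa^2)$. It is linear in $c$. By the minimax theorem \cite[Theorem 2]{Fan}, the right-hand side equals $\min_{\kappa^1,\kappa^2}\|\kappa^1\nu-\kappa^2\mu\|$.
\end{proof}

Continuity of the value in the information structure is studied in \cite{HYcont}, and games between teams in \cite{HYteams}. The work on many-player large samples closest to ours concerns finitely many states. There, with finite signal sets, players who learn the state also learn it commonly \cite{CEMS}, at a rate which does not depend on the correlation between their signals \cite{FII}. Such structures converge in $D$ to complete information \cite{GPR}. With a continuum of states, we will see that correlation affects the limit itself.

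\subsection{Sampled information structures}

A \emph{source} is a stochastic kernel $P=(P_x)_{x\in\R^d}$ from $\R^d$ to $\Y^1\times\Y^2$, with marginals $P^1_x$ and $P^2_x$. A model on an open subset of $\R^d$ may be extended arbitrarily. For sources $P$ and $Q$, we write
\[
\mu_n=\zeta(dx)P_x^{\otimes n},\qquad\nu_n=\zeta(dx)Q_x^{\otimes n},
\]
where Player $i$ observes $\mathbf y^i=(y^i_1,\dots,y^i_n)$.

\begin{assumption}\label{as:smooth}
The prior $\zeta$ has a Lebesgue density $\rho$. There is a Borel set $\X_0$ with $\zeta(\X_0)=1$ such that both $(P^1_z)$ and $(P^2_z)$ are differentiable in quadratic mean at every $x\in\X_0$. Their scores are $s^i_x$ and their Fisher informations are $I^i_x$.
\end{assumption}

\begin{assumption}[for Player $i$]\label{as:learn}
The set $\X_0$ can be chosen so that, on $\X_0$, the map $x\mapsto P^i_x$ is one-to-one and $I^i_x$ is nonsingular.
\end{assumption}

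\begin{definition}
A \emph{triple} over a real vector space $V$ is $\tau=(h_1,h_2,C)$, where $h_i:V\to H_i$ are linear maps into separable real Hilbert spaces and $C:H_2\to H_1$ is a contraction (a linear operator of norm at most one). For $\lambda\ge0$ and $p,q\in V$, let
\begin{align}
\Phi_\tau(a,b)&=|a|^2-2\ip{a}{h_1p}-|b|^2+2\ip{b}{h_2q}+2\lambda\ip{a}{Cb},\nonumber\\
F_\tau(\lambda)[p,q]&=\min_{a\in H_1}\max_{b\in H_2}\Phi_\tau(a,b)
=\min_{a\in H_1}\big\{|a|^2-2\ip{a}{h_1p}+|h_2q+\lambda C^*a|^2\big\}.\label{eq:val}
\end{align}
\end{definition}

The function $\Phi_\tau$ has the saddle point
\[
a=(\Id+\lambda^2CC^*)^{-1}(h_1p-\lambda Ch_2q),\qquad b=h_2q+\lambda C^*a .
\]
Substitution shows that $F_\tau(\lambda)$ is a quadratic form in $(p,q)$, whose matrix for $V=\R^d$ is \eqref{eq:F}. It is additive under direct sums of triples. It is unchanged if $H_1,H_2$ are replaced with closed subspaces which contain the ranges of $h_1,h_2$ and are mapped into each other by $C$ and $C^*$. For $V=\R^d$, the spectral theorem shows that $F_\tau$ extends continuously to $[0,\infty]$, with
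\begin{equation}\label{eq:inf}
F_\tau(\infty)=\diag\big(-h_1^*\Pi_{\ker C^*}h_1,\ h_2^*\Pi_{\ker C}h_2\big),
\end{equation}
where $\Pi$ denotes orthogonal projection.

\begin{definition}
Suppose that both marginals of $P$ are differentiable in quadratic mean at $x$. Let $H_i$ be the space of mean-zero functions in $L^2(P^i_x)$, and define the triple $\tau^P_x$ by
\[
h_it=t\cdot s^i_x,\qquad(Cb)(y^1)=E_x[b(y^2)\mid y^1].
\]
The \emph{strategic Fisher information} of $P$ at $x$ is $F^P_x=F_{\tau^P_x}$.
\end{definition}

Thus $F^P_x(0)=\diag(-I^1_x,I^2_x)$. If two sources are observed independently given $x$, their scores add, and $C$ and $C^*$ preserve sums of functions of the separate sources. Hence their strategic Fisher informations add. Iterated conditional expectations of the kind appearing in \eqref{eq:F} are familiar from quadratic games \cite{Basar} and from the theory of common priors \cite{Samet}. What is new here is their role in the comparison over all games.

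\subsection{Contributions}

\begin{itemize}
\item[(i)] Under Assumptions \ref{as:smooth} and \ref{as:learn}, we identify $\lim_n\delta(\nu_n,\mu_n)$ and show that it vanishes exactly when the strategic Fisher informations are ordered almost everywhere (Theorem \ref{thm:main}). This also classifies such sources up to asymptotic equivalence (Corollary \ref{cor:equiv}). No interval of values of $\lambda$ is redundant (Proposition \ref{prop:sharp}).
\item[(ii)] We prove two supporting results. (a) Triples are ordered by $F$ exactly when they are related by a pair of contractions (Theorem \ref{thm:alg}). This gives a two-player version of the Hansen--Torgersen theorem (Theorem \ref{thm:gauss}). (b) Under Assumption \ref{as:smooth}, the localized information structure at almost every state converges in $D$ to a Gaussian one (Theorem \ref{thm:local}). Convergence in $D$ to a countable limit is characterized in \cite{GPR}. The limit here is in general uncountable, and may be infinite-dimensional even when $d=1$.
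\end{itemize}

\section{Supporting Results on Gaussian Structures and Local Limits}

\subsection{On the Comparison of Gaussian Information Structures}

We begin with a Hilbert space analogue of the ordering theorem, in which contractions take the place of kernels. The proof ends with a separation argument, as in \cite{Peski}. Its main point is that every separating functional splits into scalar games after a change of coordinates.

\begin{theorem}\label{thm:alg}
For triples $\tau=(h_1,h_2,C)$ and $\tau'=(h_1',h_2',C')$ over $V$, the following are equivalent.
\begin{itemize}
\item[(i)] $F_\tau(\lambda)\le F_{\tau'}(\lambda)$ for every $\lambda\ge0$.
\item[(ii)] There are contractions $k:H_1\to H_1'$ and $l:H_2'\to H_2$ such that
\begin{equation}\label{eq:kl}
kh_1=h_1',\qquad lh_2'=h_2,\qquad kC=C'l^*.
\end{equation}
\end{itemize}
\end{theorem}

\begin{proof}
\step{1} Assume (ii), and fix $\lambda,p,q$. For $a\in H_1'$ and $b\in H_2$,
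\[
\Phi_{\tau'}(a,l^*b)-\Phi_\tau(k^*a,b)=|a|^2-|k^*a|^2+|b|^2-|l^*b|^2\ge0.
\]
Take $a$ from the saddle point of $\Phi_{\tau'}$ and $b$ from that of $\Phi_\tau$. Then
\[
F_\tau(\lambda)[p,q]\le\Phi_\tau(k^*a,b)\le\Phi_{\tau'}(a,l^*b)\le F_{\tau'}(\lambda)[p,q].
\]

\step{2} Assume (i) from now on. For all $a\in H_1'$ and $b\in H_2$ we have $\min\Phi_\tau(\cdot,b)\le\max\Phi_{\tau'}(a,\cdot)$. Written out, this is
\begin{equation}\label{eq:scalar}
2\ip{a}{h_1'p}+2\ip{b}{h_2q}\le|a|^2+|h_1p-\lambda Cb|^2+|b|^2+|h_2'q+\lambda C'^*a|^2 .
\end{equation}
Now let $a:\R^N\to H_1'$, $b:\R^N\to H_2$, and $p,q:\R^N\to V$ be linear maps, and let $M$ be a real $N\times N$ matrix. Put
\[
\alpha=h_1p-CbM^\top,\qquad\beta=h_2'q+C'^*aM,\qquad c_0=\tr(a^*h_1'p)+\tr(b^*h_2q).
\]
For invertible $N\times N$ matrices $S,T$, the substitution
\begin{equation}\label{eq:sub}
(a,p,b,q,M)\mapsto(aS,\ pS^{-\top},\ bT,\ qT^{-\top},\ S^{-1}MT^{-\top})
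\end{equation}
leaves $c_0$ unchanged and sends $(\alpha,\beta)$ to $(\alpha S^{-\top},\beta T^{-\top})$. By the singular value decomposition, there are orthogonal $S,T$ which make $M$ diagonal with nonnegative entries. These preserve the Hilbert--Schmidt norm $|\cdot|_2$. Applying \eqref{eq:scalar} to each column and summing, we obtain
\[
2c_0\le|a|_2^2+|\alpha|_2^2+|b|_2^2+|\beta|_2^2 .
\]
This holds for all data $(a,p,b,q,M)$. We may therefore apply it after an arbitrary substitution \eqref{eq:sub}:
\begin{equation}\label{eq:ST}
2c_0\le|aS|_2^2+|\alpha S^{-\top}|_2^2+|bT|_2^2+|\beta T^{-\top}|_2^2 .
\end{equation}

\step{3} We optimize over $S$ and $T$. For $\epsilon>0$, let
\[
A=a^*a+\epsilon\Id,\qquad B=\alpha^*\alpha+\epsilon\Id,\qquad J=(A^{1/2}BA^{1/2})^{1/2},
\]
and choose $S$ with $SS^\top=A^{-1/2}JA^{-1/2}$. Then
\[
|aS|_2^2+|\alpha S^{-\top}|_2^2\le\tr(ASS^\top)+\tr\big(B(SS^\top)^{-1}\big)=2\tr J .
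\]
At $\epsilon=0$, the matrix $J^2$ has the same nonzero eigenvalues as $a\alpha^*\alpha a^*$. Hence, as $\epsilon\to0$, $\tr J$ tends to the trace norm of $\alpha a^*$. By the polar decomposition, that norm is the maximum of $\tr(a^*k\alpha)$ over contractions $k:H_1\to H_1'$. The same argument applies to $b$ and $\beta$. Thus \eqref{eq:ST} gives $\max_{k,l}\Lambda(k,l)\ge0$, where
\begin{align*}
\Lambda(k,l)&=\tr(a^*k\alpha)+\tr(b^*l\beta)-c_0\\
&=\sum_i\ip{a_i}{(kh_1-h_1')p_i}+\sum_j\ip{b_j}{(lh_2'-h_2)q_j}+\sum_{i,j}M_{ij}\ip{a_i}{(C'l^*-kC)b_j},
\end{align*}
and $a_i,p_i,b_j,q_j$ denote the columns.

\step{4} The pairs of contractions $(k,l)$ form a convex set which is compact in the weak operator topology. Condition \eqref{eq:kl} asks for a common zero of the continuous affine functions
\[
\ip{a}{(kh_1-h_1')p},\qquad\ip{b}{(lh_2'-h_2)q},\qquad\ip{a}{(C'l^*-kC)b},
\]
indexed by vectors $a\in H_1'$, $b\in H_2$, and $p,q\in V$. Suppose that there is none. By compactness, finitely many of these functions have no common zero. Their joint image is a compact convex subset of a Euclidean space which misses the origin, so some linear combination of them is negative everywhere. After padding with zeros, every such combination has the form $\Lambda$. This contradicts Step (3).
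\end{proof}

Call an information structure \emph{jointly Gaussian} if $x,y^1,y^2$ are finite or countable families of real random variables which together form a centered Gaussian family. Covariances may be singular. Gaussian processes with continuous paths are included, since they are determined by countably many coordinates.

\begin{theorem}[Comparison of Gaussian Structures]\label{thm:gauss}
For jointly Gaussian $\nu$ and $\mu$ with the same prior, the following are equivalent.
\begin{itemize}
\item[(i)] $\nu\lesssim\mu$.
\item[(ii)] For all $\lambda\ge0$ and all finitely supported $p,q$, the quadratic game with real actions, square-integrable policies, and cost
\begin{equation}\label{eq:quad}
(u^1-p\cdot x)^2-(u^2-q\cdot x)^2+2\lambda u^1u^2
\end{equation}
has a value under $\nu$ which is at most its value under $\mu$.
\item[(iii)] $\kappa^1\nu=\kappa^2\mu$ for kernels which output linear functionals of the measurement plus independent Gaussian noise.
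\end{itemize}
\end{theorem}

\begin{proof}
For either structure, let $H_i$ be the closed linear span in $L^2$ of the coordinates of $y^i$. Put $h_ip=E[p\cdot x\mid y^i]$ and $Cb=E[b\mid y^1]$. This defines triples $\tau$ for $\nu$ and $\tau'$ for $\mu$. For policies $a\in H_1$ and $b\in H_2$, the expectation of \eqref{eq:quad} is $\Phi(a,b)$ plus a constant which depends only on the prior. A best response to such a policy is a Gaussian conditional expectation, and so lies again in $H_1$ or $H_2$. Hence the saddle point of $\Phi$ is a saddle point among all square-integrable randomized policies, and (ii) says that $F_\tau\le F_{\tau'}$.

Assume (ii), and take $k,l$ from Theorem \ref{thm:alg}. Let $(\xi(a))_{a\in H_1'}$ be a centered Gaussian family, independent of everything else, whose covariance is the inner product. For each coordinate $a\in H_1'$ of Player 1's measurement under $\mu$, let $\kappa^1$ output $k^*a+\xi((\Id-kk^*)^{1/2}a)$. Define $\kappa^2$ from $l$ in the same way. Then $\kappa^1\nu$ and $\kappa^2\mu$ are centered Gaussian, and by \eqref{eq:kl} their covariances agree. This is (iii), which implies (i) by Theorem \ref{thm:dual}.

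Finally, (i) gives kernels with $\kappa^1\nu=\kappa^2\mu$. The first paragraph of the proof of Theorem \ref{thm:dual} then applies to the cost \eqref{eq:quad}, because the transferred actions keep their laws and so remain square-integrable. This gives (ii).
\end{proof}

Our local limits will be Gaussian conditionally on the state. Let $\tau$ be a triple over $\R^d$. Given $t\in\R^d$, let $(W_1(a))_{a\in H_1}$ and $(W_2(b))_{b\in H_2}$ be jointly Gaussian, with
\[
E_tW_i(a)=\ip{a}{h_it},\quad\Cov(W_i(a),W_i(a'))=\ip{a}{a'},\quad\Cov(W_1(a),W_2(b))=\ip{a}{Cb}.
\]
We write $\N_\pi(\tau)$ for the information structure in which the state $t$ has prior $\pi$ and Player $i$ observes $W_i$. Formally, the player observes its coordinates in an orthonormal basis, from which each $W_i(a)$ is recovered almost surely, for every $t$, as a series. Three facts will be used.
\begin{itemize}
\item[(G1)] The law of $W_i$ under $t$ has density $\exp(W_i(h_it)-|h_it|^2/2)$ with respect to its law under $0$. This is the Cameron--Martin formula.
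\item[(G2)] Given $t$, the variables $W_1(a)-W_2(C^*a)$ are independent of $W_2$, and the variables $W_2(b)-W_1(Cb)$ are independent of $W_1$. Indeed, the covariances vanish.
\item[(G3)] For a contraction $k:H_1\to H_1'$ and $\xi$ as above, the garbling $a\mapsto W_1(k^*a)+\xi((\Id-kk^*)^{1/2}a)$ produces $\N_\pi(kh_1,h_2,kC)$. Likewise, a contraction $l$ defined on $H_2$ produces $\N_\pi(h_1,lh_2,Cl^*)$.
\end{itemize}
Let $\pi_R$ be the uniform distribution on $[-R,R]^d$.

\begin{lemma}\label{lem:shift}
Let $\tau,\tau'$ be triples over $\R^d$.
\begin{itemize}
\item[(a)] Suppose that $\epsilon\ge0$ and $F_\tau(\lambda)\le F_{\tau'}(\lambda)+\epsilon\Id$ for all $\lambda$. Let $\hat t^1$ be an estimator of $t$ available to Player 1 in $\N_\pi(\tau)$, and $\hat t^2$ one available to Player 2 in $\N_\pi(\tau')$. Then
\[
\delta(\N_\pi(\tau),\N_\pi(\tau'))\le E\big[\sqrt\epsilon\,|\hat t^1-t|\big]+E\big[\sqrt\epsilon\,|\hat t^2-t|\big].
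\]
\item[(b)] If $\N_{\pi_R}(\tau)\lesssim\N_{\pi_R}(\tau')$ for some $R>0$, then $F_\tau(\lambda)\le F_{\tau'}(\lambda)$ for all $\lambda$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Give Player 1 in $\N_\pi(\tau)$, and Player 2 in $\N_\pi(\tau')$, an extra measurement $\sqrt\epsilon\,t+\xi$, where $\xi$ is independent standard normal noise in $\R^d$. By additivity, the new triples have matrices $F_\tau-\diag(\epsilon\Id,0)$ and $F_{\tau'}+\diag(0,\epsilon\Id)$, which are ordered. By Theorem \ref{thm:alg} and (G3), the deficiency between the new structures is zero. Player $i$ can imitate the extra measurement by $\sqrt\epsilon\,\hat t^i+\xi$. By \eqref{eq:shift}, the resulting error in the joint law is at most $E[\sqrt\epsilon\,|\hat t^i-t|]$. Theorem \ref{thm:dual} and the triangle inequality give the claim.

(b) By Theorem \ref{thm:dual}, there are garblings $\tilde W_1$ of $W_1$ and $\tilde W_2$ of $W_2'$ such that $(\tilde W_1,W_2)$ and $(W_1',\tilde W_2)$ have the same law for almost every $t\in[-R,R]^d$. Fix such a point $t_0$ in the interior of the cube. By (G1), each one-player marginal is continuous in $t$ in total variation. The marginals therefore agree for every $t$ in the cube. Define $k$ and $l$ by
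\[
\ip{a}{kv}=\Cov_{t_0}(\tilde W_1(a),W_1(v)),\qquad\ip{b}{lw}=\Cov_{t_0}(\tilde W_2(b),W_2'(w)).
\]
They are contractions by the Cauchy--Schwarz inequality.

Differentiate the identity $E_{t_0+st}\tilde W_1(a)=\ip{a}{h_1'(t_0+st)}$ at $s=0$. By (G1), the likelihood ratio relative to $t_0$ has $L^2$ derivative $W_1(h_1t)-E_{t_0}W_1(h_1t)$. We get $\ip{a}{kh_1t}=\ip{a}{h_1't}$, so $kh_1=h_1'$. In the same way, $lh_2'=h_2$. Lastly, (G2) gives
\[
\ip{a}{kCb}=\Cov_{t_0}(\tilde W_1(a),W_2(b))=\Cov_{t_0}(W_1'(a),\tilde W_2(b))=\ip{b}{lC'^*a}.
\]
Thus \eqref{eq:kl} holds, and Theorem \ref{thm:alg} applies.
\end{proof}

The next lemma removes the second obstacle mentioned in the introduction. In a Gaussian structure, finitely many statistics serve a player almost as well as the whole measurement, in all games at once. For $f=(f_1,\dots,f_m)\in H_1^m$ and $\sigma>0$, let $\N^{f,\sigma}_\pi(\tau)$ be the structure in which Player 2 observes $W_2$ and Player 1 observes only
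\[
W_1(f)+\sigma\xi,\qquad W_1(f):=(W_1(f_1),\dots,W_1(f_m)),
\]
with $\xi$ independent and standard normal in $\R^m$.

\begin{lemma}\label{lem:finite}
Suppose that $\pi$ has bounded support. For every $\eta>0$, there are $m$, $f$, and $\sigma>0$ such that $\delta(\N^{f,\sigma}_\pi(\tau),\N_\pi(\tau))<\eta$.
\end{lemma}

\begin{proof}
If $H_1=\{0\}$, take $f=0$. Otherwise, choose increasing nonzero finite-dimensional subspaces $U_j\subset H_1$ with dense union, all containing $\Pi_{\ker C^*}h_1(\R^d)$. Choose $0<r_j<1$ increasing to $1$. Let $k_j=r_j\Pi_{U_j}:H_1\to U_j$ and $\tau_j=(k_jh_1,h_2,k_jC)$. Since $k_j$ is $k_{j+1}$ followed by a contraction, Theorem \ref{thm:alg} gives $F_\tau\le F_{\tau_{j+1}}\le F_{\tau_j}$.

For finite $\lambda$, let $a$ be the minimizer in \eqref{eq:val} for $\tau$. Using $\Pi_{U_j}a$ in \eqref{eq:val} for $\tau_j$ shows that $F_{\tau_j}(\lambda)\to F_\tau(\lambda)$.

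At $\lambda=\infty$ we use \eqref{eq:inf}. We have $\ker(k_jC)^*=U_j\cap\ker C^*$, so by the choice of $U_j$ the upper block of $F_{\tau_j}(\infty)$ is $r_j^2$ times that of $F_\tau(\infty)$. The subspaces $\ker(k_jC)=(C^*U_j)^\perp$ decrease to $\ker C$, so the lower block converges as well.

Dini's theorem, on the product of $[0,\infty]$ and the unit sphere of $\R^{2d}$, now gives $\epsilon_j\to0$ with $F_{\tau_j}(\lambda)\le F_\tau(\lambda)+\epsilon_j\Id$ for all $\lambda$. Lemma \ref{lem:shift}(a), with $\hat t^1=\hat t^2=0$, yields $\delta(\N_\pi(\tau_j),\N_\pi(\tau))\to0$. By (G3), $\N_\pi(\tau_j)$ is $\N_\pi^{f,\sigma}(\tau)$ up to a rescaling of Player 1's measurement, where $f$ is an orthonormal basis of $U_j$ and $\sigma=(1-r_j^2)^{1/2}/r_j$.
\end{proof}

\subsection{On a Local Limit Theorem which is Uniform over Games}

Fix countable algebras $\mathcal A^i$ which generate the Borel sets of $\Y^i$. Call $x$ a \emph{regular point} of $P$ if both marginals are differentiable in quadratic mean at $x$, if
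\begin{equation}\label{eq:reg}
\int\big\|P_{x+t/\sqrt n}(A\times\cdot)-P_x(A\times\cdot)\big\|\,\pi_R(dt)\to0\qquad\text{for all }A\in\mathcal A^1,\ R>0,
\end{equation}
and if the same holds with the players exchanged. The following lemma is the reason why no smoothness is needed for the joint law.

\begin{lemma}\label{lem:reg}
Under Assumption \ref{as:smooth}, $\zeta$-almost every point is regular.
\end{lemma}

\begin{proof}
By (S1), $x\mapsto P^2_x$ is continuous on $\X_0$ in total variation. Its range is therefore separable, and hence dominated by a probability measure $\bar P$. Fix $A\in\mathcal A^1$ and put $m_z=P_z(A\times\cdot)\le P^2_z$. Since $L^1(\bar P)$ is separable, $\{m_x:x\in\X_0\}$ has a countable dense subset $\mathcal M$. Almost every $x\in\X_0$ is a Lebesgue point of all the bounded Borel functions $z\mapsto\|m_z-m\|$, $m\in\mathcal M$. At such a point, the upper limit of the integral in \eqref{eq:reg} is at most $2\|m_x-m\|$ for every $m\in\mathcal M$, and so is zero. There are countably many sets $A$, and the argument for the other player is the same.
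\end{proof}

For $x\in\R^d$, the \emph{localized} information structure is
\[
\mu^\pi_{n,x}=\pi(dt)\,P^{\otimes n}_{x+t/\sqrt n},
\]
with state $t$. We define $\nu^\pi_{n,x}$ from $Q$ in the same way.

\begin{theorem}[Local Gaussian Limit]\label{thm:local}
Let $x$ be a regular point of $P$, and let $\pi$ have a Lebesgue density. Then
\[
D\big(\mu^\pi_{n,x},\N_\pi(\tau^P_x)\big)\to0.
\]
\end{theorem}

\begin{proof}
\step{1} We make three reductions. By \eqref{eq:dual}, changing $\pi$ to $\pi'$ changes either deficiency by at most $2\|\pi-\pi'\|$. We may thus assume that $\pi$ has a bounded density and bounded support. The hypotheses are symmetric in the players, so it suffices to prove $\delta(\mu^\pi_{n,x},\N_\pi(\tau))\to0$, where $\tau=\tau_x^P$. Finally, \eqref{eq:shift} gives
\[
\|\N_\pi^{f,\sigma}(\tau)-\N_\pi^{f',\sigma}(\tau)\|\le\sigma^{-1}E|W_1(f-f')|,
\]
which tends to zero as $f'\to f$ in $H_1^m$. Mean-zero $\mathcal A^1$-simple functions are dense in $H_1$. In view of Lemma \ref{lem:finite}, it remains to show that
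\begin{equation}\label{eq:goal}
\delta\big(\mu^\pi_{n,x},\N^{f,\sigma}_\pi(\tau)\big)\to0
\end{equation}
for fixed $\sigma>0$ and a fixed $\mathcal A^1$-simple $f:\Y^1\to\R^m$ with $E_xf=0$.

\step{2} Let $g_z(y^2)$ be a version of $E_z[f(y^1)\mid y^2]$ bounded by $\sup|f|$, and let $g=g_x=C^*f$. The vector measure $g_zP^2_z$ is a fixed finite linear combination of the measures $P_z(A\times\cdot)$, and
\[
(g_z-g)P^2_z=(g_zP^2_z-gP^2_x)+g\,(P^2_x-P^2_z).
\]
Hence $E_z|g_z-g|$ is bounded by a constant times a finite sum of terms $\|P_z(A\times\cdot)-P_x(A\times\cdot)\|$. Write $z_n=x+t/\sqrt n$. It is enough to prove \eqref{eq:goal} along a subsequence of any given subsequence. By \eqref{eq:reg}, we may therefore assume that
\begin{equation}\label{eq:g}
E_{z_n}|g_{z_n}-g|\to0
\end{equation}
for $\pi$-almost every $t$. Fix such a $t$. The kernels constructed below will not depend on it. Set
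\begin{gather*}
S_n=n^{-1/2}\sum_jf(y^1_j),\qquad T_n=n^{-1/2}\sum_jg(y^2_j),\\
\theta=E_x[f\,(t\cdot s^1_x)]-E_x[g\,(t\cdot s^2_x)],\qquad\Sigma=E_x[ff^\top]-E_x[gg^\top].
\end{gather*}
Let $\mathcal L_n$ be the law of $(T_n+Y,\mathbf y^2)$, where $\mathbf y^2\sim(P^2_{z_n})^{\otimes n}$ and $Y\sim N(\theta,\Sigma+\sigma^2\Id)$ are independent. We will garble both structures to within $o(1)$ of $\mathcal L_n$.

\step{3} Let $\kappa^1_n$ send $\mathbf y^1$ to $S_n+\sigma\xi$. We claim that, under $P_{z_n}^{\otimes n}$, the law of $(S_n+\sigma\xi,\mathbf y^2)$ is within $o(1)$ of $\mathcal L_n$ in total variation.

Draw a second copy $\tilde{\mathbf y}^1$ of $\mathbf y^1$, conditionally independent of it given $\mathbf y^2$, and form $\tilde S_n$ from it. The pairs
\[
(v_j,\tilde v_j)=\big(f(y^1_j)-g(y^2_j),\ f(\tilde y^1_j)-g(y^2_j)\big),\qquad j\le n,
\]
are i.i.d.\ and uniformly bounded. By (S1) and \eqref{eq:g},
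\begin{gather*}
\sqrt n\,E_{z_n}v_j\to\theta,\qquad E_{z_n}[v_j\tilde v_j^\top]=E_{z_n}[(g_{z_n}-g)(g_{z_n}-g)^\top]\to0,\\
E_{z_n}[v_jv_j^\top]=E_{z_n}[ff^\top-g_{z_n}g^\top-gg_{z_n}^\top+gg^\top]\to\Sigma .
\end{gather*}
By the Lindeberg theorem, $(S_n-T_n,\tilde S_n-T_n)$ converges in law to two independent $N(\theta,\Sigma)$ vectors. Let $\psi$ be bounded and continuous, with mean $\bar\psi$ under $N(\theta,\Sigma)$. The variable $E[\psi(S_n-T_n)\mid\mathbf y^2]$ has mean tending to $\bar\psi$, and its second moment is
\[
E[\psi(S_n-T_n)\psi(\tilde S_n-T_n)]\to\bar\psi^2 .
\]
It therefore tends to $\bar\psi$ in $L^2$.

Apply this to translates of the $N(0,\sigma^2\Id)$ density. If $p_n(u|\mathbf y^2)$ is the conditional density of $S_n-T_n+\sigma\xi$ and $p$ is the density of $Y$, we get $E|p_n(u|\mathbf y^2)-p(u)|\to0$ for every $u$. By dominated convergence,
\[
E\int|p_n(u|\mathbf y^2)-p(u)|\,du=2\int E\big(p(u)-p_n(u|\mathbf y^2)\big)^+du\to0.
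\]
Since $T_n$ is a function of $\mathbf y^2$, the claim follows.

\step{4} We construct $\kappa^2_n$ by coupling likelihood ratios, as is standard in Le Cam's theory. Let
\[
Z_n=n^{-1/2}\sum_js^2_x(y^2_j),\qquad T=W_2(g),\qquad Z=W_2(s^2_x).
\]
The law of $(T_n,Z_n)$ under $(P^2_x)^{\otimes n}$ converges weakly to the law of $(T,Z)$ at the Gaussian state $0$. By Skorokhod's theorem, these laws admit couplings in which $(T_n,Z_n)-(T,Z)\to0$ in probability. Given $W_2$, let $\kappa^2_n$ first draw $(T_n,Z_n)$ from the coupling, conditionally on $(T,Z)$. It then draws $\mathbf y^2$ from $(P^2_x)^{\otimes n}$, conditionally on $(T_n,Z_n)$.

At the state $0$, the output has law $(P^2_x)^{\otimes n}$. By (G1), the joint law of $(W_2,\mathbf y^2)$ at the state $t$ has density $L=\exp(t\cdot Z-t\cdot I^2_xt/2)$ with respect to that at the state $0$. The law of $L$ does not depend on $n$, so $T_n-T\to0$ in probability at the state $t$ as well.

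Let $L_n(\mathbf y^2)$ be the likelihood ratio of (S2) for Player 2. Then $L_n-L\to0$ in probability at the state $0$. Since $E_0L_n\le1=E_0L$,
\[
E_0|L_n-L|\le2E_0(L-L_n)^+\to0.
\]
In particular, the singular mass $1-E_0L_n$ tends to zero. Thus, at the state $t$, the output of $\kappa^2_n$ has a law within $o(1)$ of $(P^2_{z_n})^{\otimes n}$.

\step{5} In $\N^{f,\sigma}_\pi(\tau)$, Player 1 observes $T+Y$ with $Y=W_1(f)-W_2(g)+\sigma\xi$. At the state $t$, this $Y$ has law $N(\theta,\Sigma+\sigma^2\Id)$, and by (G2) it is independent of $(W_2,\mathbf y^2)$. By \eqref{eq:shift}, replacing $T$ with $T_n$ changes the law of $(T+Y,\mathbf y^2)$ by at most
\[
E_t\min\{2,|T-T_n|/\sigma\}\to0.
\]
By Step (4), the resulting law is within $o(1)$ of $\mathcal L_n$. Together with Step (3), this shows that the integrand in \eqref{eq:dual}, for the kernels $\kappa^1_n,\kappa^2_n$, tends to zero for $\pi$-almost every $t$. Bounded convergence gives \eqref{eq:goal}.
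\end{proof}

\section{Comparison of Information Structures for Zero-Sum Games in Large Samples}

We now return to the fixed prior $\zeta$. Throughout this section, $P$ and $Q$ satisfy Assumption \ref{as:smooth}. At their common regular points, define
\[
\Delta_R(x)=\delta\big(\N_{\pi_R}(\tau^Q_x),\N_{\pi_R}(\tau^P_x)\big),\qquad\Delta(x)=\lim_{j\to\infty}\Delta_{2^j}(x).
\]
The limit exists because $\Delta_{2R}\ge\Delta_R$. To see this, note that by \eqref{eq:dual} the deficiency is concave in the prior. Translating the prior only relabels the state and the Gaussian measurements, and $\pi_{2R}$ is an average of $2^d$ translates of $\pi_R$.

For a pair $\kappa=(\kappa^1,\kappa^2)$ of kernels between the $n$-fold measurement spaces, let
\[
e_\kappa(z)=\|\kappa^1Q_z^{\otimes n}-\kappa^2P_z^{\otimes n}\|\in[0,2].
\]
Fix $R$. By Theorem \ref{thm:dual},
\begin{gather*}
\delta(\nu_n,\mu_n)=\min_\kappa\int e_\kappa(z)\rho(z)\,dz,\\
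r_n(x):=\delta(\nu^{\pi_R}_{n,x},\mu^{\pi_R}_{n,x})=\min_\kappa\int e_\kappa(x+t/\sqrt n)\,\pi_R(dt).
\end{gather*}
For each $n$, the last integrals are Lipschitz in $x$ uniformly in $\kappa$, so $r_n$ is continuous. By Lemma \ref{lem:reg}, Theorem \ref{thm:local}, and the triangle inequality, $r_n\to\Delta_R$ $\zeta$-almost everywhere. In particular, $\Delta_R$ and $\Delta$ are $\zeta$-measurable. Bounded convergence and the continuity of translation in $L^1$ give
\begin{equation}\label{eq:two}
\int r_n\,d\zeta\to\int\Delta_R\,d\zeta,\qquad
\omega_n:=\iint|\rho(x+t/\sqrt n)-\rho(x)|\,dx\,\pi_R(dt)\to0.
\end{equation}

\begin{lemma}\label{lem:lower}
$\liminf_n\delta(\nu_n,\mu_n)\ge\int\Delta\,d\zeta$.
\end{lemma}

\begin{proof}
Let $\kappa$ attain $\delta(\nu_n,\mu_n)$. Then
\[
\int r_n\,d\zeta\le\iint\rho(x)\,e_\kappa(x+t/\sqrt n)\,dx\,\pi_R(dt)\le\delta(\nu_n,\mu_n)+2\omega_n .
\]
Let $n\to\infty$ using \eqref{eq:two}, and then let $R=2^j\to\infty$.
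\end{proof}

For the reverse inequality, the players must agree, without communicating, on where to localize. We first record that each can estimate the state at the right scale.

\begin{lemma}\label{lem:est}
Suppose that Assumption \ref{as:learn} holds for Player $i$ under $P$. For every $\epsilon>0$, there are a compact set $K$ with $\zeta(K)>1-\epsilon$, a constant $M$, and estimators $\hat x_n(\mathbf y^i)$ such that $E_x|\hat x_n-x|\le M/\sqrt n$ for all $x\in K$ and all $n$.
\end{lemma}

\begin{proof}
List $\mathcal A^i$ as $A_1,A_2,\dots$, and put $\psi_m(z)=(P^i_z(A_j))_{j\le m}$. Choose a compact $K_0\subset\X_0$ with $\zeta(K_0)>1-\epsilon$. By (S1), each $\psi_m$ is continuous on $K_0$. The sets
\[
K_m=\{x\in K_0:\ |\psi_m(z)-\psi_m(x)|\ge|z-x|/m\ \text{ for all }z\in K_0\},\qquad m\ge1,
\]
are therefore compact, and they increase with $m$.

We check that they cover $K_0$. Fix $x\in K_0$. The derivative of $\psi_m$ at $x$ is $t\mapsto(E_x[1_{A_j}\,t\cdot s^i_x])_{j\le m}$. The null spaces of these maps decrease with $m$, and their intersection is $\{0\}$ because $I^i_x$ is nonsingular. So the derivative is injective for some $m$, which gives the required inequality, for all large $m$, on a fixed open ball about $x$. By identifiability, the increasing relatively open sets $\{z\in K_0:\psi_m(z)\ne\psi_m(x)\}$ cover the rest of $K_0$. By compactness one of them does, and $|\psi_m(z)-\psi_m(x)|$ is bounded away from zero there. Hence $x\in K_m$ for large $m$.

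Take $K=K_m$ with $\zeta(K)>1-\epsilon$. Let $\hat\psi$ be the vector of empirical frequencies of $A_1,\dots,A_m$, and let $\hat x_n$ minimize $|\psi_m(z)-\hat\psi|$ over $z\in K$. As $\hat\psi$ takes finitely many values, $\hat x_n$ is measurable. For $x\in K$, we have $|\hat x_n-x|\le2m|\hat\psi-\psi_m(x)|$, and the expectation of the right-hand side is at most $m^{3/2}/\sqrt n$.
\end{proof}

The next proof uses the observation of \cite{GPR} that, in zero-sum games, approximate knowledge is as good as common knowledge. We apply it to the cell of a randomly shifted grid which contains the state.

\begin{lemma}\label{lem:upper}
Suppose that Assumption \ref{as:learn} holds for Player 1 under $Q$ and for Player 2 under $P$. Then $\limsup_n\delta(\nu_n,\mu_n)\le\int\Delta\,d\zeta$.
\end{lemma}

\begin{proof}
Fix $\epsilon>0$. Take estimators $\hat x^1$ under $Q$ and $\hat x^2$ under $P$ from Lemma \ref{lem:est}, with a common constant $M$. Fix $R$ and put $\ell=2R/\sqrt n$. For $w\in[0,\ell)^d$, partition $\R^d$ into half-open cubes $B_v$ of side $\ell$, with centers $v\in w+\ell\mathbb Z^d$. For each center, choose a pair $\kappa_v$ which attains $r_n(v)$. Let $\kappa^i$ apply $\kappa^i_v$ when $\hat x^i\in B_v$.

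For $z\in B_v$,
\[
e_\kappa(z)\le e_{\kappa_v}(z)+2Q_z^{\otimes n}(\hat x^1\notin B_v)+2P_z^{\otimes n}(\hat x^2\notin B_v).
\]
Let $\chi^i(w)$ be the probability that $x\sim\zeta$ and $\hat x^i$ lie in different cubes. Since $\int_{B_v}e_{\kappa_v}(z)\,dz=\ell^dr_n(v)$, integration against $\rho$ gives
\[
\delta(\nu_n,\mu_n)\le\sum_v\Big(\ell^d\rho(v)r_n(v)+2\int_{B_v}|\rho(z)-\rho(v)|\,dz\Big)+2\chi^1(w)+2\chi^2(w).
\]
Average this inequality over $w$ uniformly distributed in $[0,\ell)^d$. The sum averages to $\int r_n\,d\zeta+2\omega_n$. Two given points $x,x'$ fall in different cubes with probability at most $\sqrt d\,|x-x'|/\ell$. Hence $\chi^i$ averages to at most $\epsilon+\sqrt d\,M/(2R)$. By \eqref{eq:two},
\[
\limsup_n\delta(\nu_n,\mu_n)\le\int\Delta_R\,d\zeta+4\epsilon+2\sqrt d\,M/R .
\]
Let $R=2^j\to\infty$, and then let $\epsilon\to0$.
\end{proof}

We can now state the main result.

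\begin{theorem}\label{thm:main}
Let the sources $P$ and $Q$ satisfy Assumption \ref{as:smooth}. Suppose that Assumption \ref{as:learn} holds for Player 1 under $Q$ and for Player 2 under $P$. Then
\begin{equation}\label{eq:limit}
\lim_{n\to\infty}\ \sup_G\big[V^*(G,\nu_n)-V^*(G,\mu_n)\big]=\int\Delta(x)\,\zeta(dx).
\end{equation}
The limit is zero if and only if, for $\zeta$-almost every $x$,
\begin{equation}\label{eq:order}
F^Q_x(\lambda)\le F^P_x(\lambda)\qquad\text{for all }\lambda\ge0 .
\end{equation}
More generally, let $\gamma(x)$ be the least $\gamma\ge0$ such that $F^Q_x(\lambda)\le F^P_x(\lambda)+\gamma\Id$ for all $\lambda$. Then, for $\zeta$-almost every $x$,
\begin{equation}\label{eq:bound}
\Delta(x)\le\sqrt{\gamma(x)}\,\Big(\sqrt{\tr\big[(I^{1,Q}_x)^{-1}\big]}+\sqrt{\tr\big[(I^{2,P}_x)^{-1}\big]}\Big).
\end{equation}
\end{theorem}

\begin{proof}
Lemmas \ref{lem:lower} and \ref{lem:upper} give \eqref{eq:limit}. In a Gaussian structure with $I^i_x$ nonsingular, the estimator $\hat t^i=(I^i_x)^{-1}W_i(s^i_x)$ has law $N(t,(I^i_x)^{-1})$. Lemma \ref{lem:shift}(a) therefore bounds every $\Delta_R(x)$ by the right-hand side of \eqref{eq:bound}. In particular, \eqref{eq:order} implies $\Delta(x)=0$. Conversely, $\Delta(x)=0$ implies $\Delta_1(x)=0$, and then \eqref{eq:order} follows from Lemma \ref{lem:shift}(b).
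\end{proof}

In the next two corollaries, Assumptions \ref{as:smooth} and \ref{as:learn} hold for both players under both sources.

\begin{corollary}\label{cor:equiv}
$D(\nu_n,\mu_n)\to0$ if and only if, for $\zeta$-almost every $x$, the two sources have the same matrices
\begin{equation}\label{eq:moments}
h_1^*(CC^*)^jh_1,\qquad h_1^*(CC^*)^jCh_2,\qquad h_2^*(C^*C)^jh_2,\qquad j=0,1,2,\dots
\end{equation}
\end{corollary}

\begin{proof}
By Theorem \ref{thm:main}, the condition is that $F^P_x=F^Q_x$ almost everywhere. The function \eqref{eq:F} is real analytic in $\lambda\in\R$. Up to signs and transposes, the nonzero blocks of its Taylor coefficients at $0$ are the matrices \eqref{eq:moments}.
\end{proof}

The criterion has a short form when the conditional expectation of each player's score, given the opponent's measurement, is a linear function of the opponent's score. We then say that the source has \emph{linear regressions}. This is automatic for $d=1$ and binary measurements, because the spaces $H_i$ are one-dimensional. Put
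\[
\Xi_x=(I^1_x)^{-1}\,E_x[s^1_x(s^2_x)^\top]\,(I^2_x)^{-1}.
\]
This is the covariance between the two players' efficient estimators in the Gaussian limit.

\begin{corollary}\label{cor:rigid}
Suppose that both sources have linear regressions at $\zeta$-almost every $x$. Then $\delta(\nu_n,\mu_n)\to0$ if and only if, for $\zeta$-almost every $x$,
\[
I^{1,P}_x\le I^{1,Q}_x,\qquad I^{2,P}_x\ge I^{2,Q}_x,\qquad\Xi^P_x=\Xi^Q_x .
\]
\end{corollary}

\begin{proof}
Write $\tau=\tau^Q_x$ and $\tau'=\tau^P_x$. The hypothesis allows us to replace each Hilbert space with the range of the corresponding map $h_i$ or $h_i'$, without changing $F$. These maps are then invertible, and \eqref{eq:kl} forces $k=h_1'h_1^{-1}$ and $l=h_2(h_2')^{-1}$. The operators $k$ and $l$ are contractions exactly when the two inequalities hold. The equation $kC=C'l^*$ becomes $h_1^{-1}C(h_2^*)^{-1}=(h_1')^{-1}C'(h_2'^*)^{-1}$, which is $\Xi^Q_x=\Xi^P_x$. Now apply Theorems \ref{thm:alg} and \ref{thm:main}.
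\end{proof}

Within this class, no gain in precision compensates in all games for a change, in either direction, in the covariance of the players' errors.

\subsection{Discussion}\label{sec:disc}

Condition \eqref{eq:order} can be read through the game \eqref{eq:quad}. Each player tracks a linear function of the state, and $\lambda$ measures how much the opponent's action matters.
\begin{itemize}
\item[1.] At $\lambda=0$ the game separates into two estimation problems. The condition says that the maximizer's Fisher information does not fall and the minimizer's does not rise.
\item[2.] If the measurements are conditionally independent given the state, then $C=0$ and $F_x$ is constant in $\lambda$. For two such sources the single-agent comparisons suffice, in agreement with the conditionally independent case of \cite{HY}.
\item[3.] In general, successive powers of $\lambda$ bring in each player's expectation of the opponent's score, the opponent's expectation of that expectation, and so on.
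\item[4.] For finite measurement spaces, Theorem \ref{thm:alg} expresses the condition at each $x$ as a semidefinite feasibility problem whose size does not depend on $n$.
\end{itemize}

The criterion cannot be shortened, even for a scalar state and Gaussian noise.

\begin{proposition}\label{prop:sharp}
Let $d=1$ and let $\zeta$ have a density. In each of the following cases there are finite-dimensional Gaussian location sources $P,Q$, satisfying Assumptions \ref{as:smooth} and \ref{as:learn} for both players, with the stated property.
\begin{itemize}
\item[(i)] Given a nonempty open interval $J\subset(0,\infty)$, we have $F_x^Q(\lambda)\le F_x^P(\lambda)$ for all $x$ and all $\lambda\notin J$, but $\lim_n\delta(\nu_n,\mu_n)>0$.
\item[(ii)] Given $N\ge1$, the matrices \eqref{eq:moments} agree for all $x$ and all $j<N$, but $\lim_n\delta(\nu_n,\mu_n)>0$.
\end{itemize}
\end{proposition}

\begin{proof}
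Let $v^1,v^2$ be standard normal with correlation $r\in[0,1)$. The source $y^1=v^1$, $y^2=\sqrt{|w|}\,x+v^2$ has $F_x(\lambda)=\diag(0,|w|/(1+r^2\lambda^2))$. Given a finite sum
\[
\varphi(\lambda)=\sum_j\frac{w_j}{1+r_j^2\lambda^2},
\]
include an independent source with parameters $(w_j,r_j)$ in $P$ if $w_j>0$, and in $Q$ if $w_j<0$. Under both $P$ and $Q$, also give each player an independent $N(x,1)$ measurement. The assumptions then hold, and by additivity $F^P_x-F^Q_x=\diag(0,\varphi)$.

By partial fractions in $\lambda^2$, with $r=0$ supplying the constant term, both
\[
\frac{(\lambda^2-\lambda_0^2)^2-\eta^2}{(1+\lambda^2/4)(1+\lambda^2/9)}
\qquad\text{and}\qquad
\frac{-\lambda^{2N}}{\prod_{j=2}^{N+1}(1+\lambda^2/j^2)}
\]
are admissible choices of $\varphi$. For $\lambda_0\in J$ and small $\eta>0$, the first is negative at $\lambda_0$ and nonnegative outside $J$. The second is negative for $\lambda>0$ and vanishes to order $2N$ at $0$. Theorem \ref{thm:main} gives (i) and (ii).
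\end{proof}

We return to Example \ref{ex:coin}. Let $I=1/(x(1-x))$. Under the source $Q$ without labels, each $H_i$ is spanned by the score and $C$ acts as multiplication by $1/2$. Under the source $P$ with labels, the score splits into a shared part and a private part, each with squared norm $I/2$. On these parts $C$ acts as $1$ and $0$. Therefore
\[
F^Q_x(\lambda)=\frac{I}{1+\lambda^2/4}\begin{bmatrix}-1&\lambda/2\\ \lambda/2&1\end{bmatrix},\qquad
F^P_x(\lambda)=\frac{I}{2(1+\lambda^2)}\begin{bmatrix}-1&\lambda\\ \lambda&1\end{bmatrix}
+\frac I2\begin{bmatrix}-1&0\\0&1\end{bmatrix}.
\]
For $\lambda>0$, the difference has trace zero and nonzero off-diagonal entries, so it is indefinite. By Theorem \ref{thm:main}, both deficiencies have positive limits, as claimed. In particular, the joint law of the state and the players' maximum likelihood estimators does not determine the value of the data, even asymptotically. On the other hand, by Corollary \ref{cor:equiv}, $Q$ is asymptotically equivalent to the source $y^i=2\arcsin\sqrt x+v^i$, where $v^1,v^2$ are standard normal with correlation $1/2$.

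Finally, Lemma \ref{lem:lower} does not use Assumption \ref{as:learn}, so \eqref{eq:order} is necessary under Assumption \ref{as:smooth} alone. For sufficiency, identifiability cannot simply be dropped. Let $x,v^1,v^2$ be independent and standard normal, with $y^1=x+v^1$. Take $y^2=x+v^2$ under $Q$ and $y^2=|x|+v^2$ under $P$. Then $F^P_x=F^Q_x$ for $x\ne0$, but the maximizer learns the sign of $x$ only under $Q$.

\section{Conclusion}

For a prior with a density, and for smooth, identifiable individual channels with nonsingular Fisher information, we showed that the large-sample ordering of information structures in zero-sum games is the pointwise ordering of the matrices $F_x(\lambda)$. The dependence between the players' measurements is unrestricted. The proof rests on an exact comparison theorem for Gaussian structures and on a local limit theorem which is uniform over games. Our large-sample results concern i.i.d.\ data and a vanishing deficiency. They give no rate of convergence and do not assert exact dominance at any finite $n$.

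\end{document}
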